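# What to Feed Back Instead of the Average: The Stability Region of a Fading Downlink with Short Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a downlink with $N$ users and $M$ fading channels. Each user summarizes all its channel states by one of $K$ symbols, and a transmission is lost if its rate exceeds the channel state. Mondal and Sharma showed how to schedule when the summary, for example the average, is given. We ask which summary is best. We find an explicit region that contains the stability region of every feedback rule, for all $N$, $M$ and $K$. This region is attained within a factor $1-\epsilon$, uniformly in $N$, when $1\ll\ln K\ll M$. For identical users this gives the optimal throughput in closed form, as a function of the total feedback per channel. Finally, we compare the optimum with averaging, which needs exponentially more users to reach the same throughput.

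## 1 Introduction

A base station (BS) that knows the queue lengths and the channel states can stabilize all supportable traffic by MaxWeight scheduling [1]. With many channels, however, it learns the states only through short reports. In LTE, for instance, one number describes a whole group of resource blocks.

Mondal and Sharma [2] modelled this by letting each user report a function of its channel states, such as their average. They showed that MaxWeight remains throughput-optimal if rates are weighted by their conditional success probabilities. In their work the function is fixed. The system designer is free to choose it, which raises our question: *among all reports of a given length, which give the largest stability region, and what is that region?*

Much work on limited feedback analyses particular reports, such as thresholds on groups of channels [3] or lists of the best channels [4]. The papers [5], [6] divide a feedback budget among the users according to their queues. Agarwal, Guo and Honig [7] optimize over all reports by rate-distortion theory, for a single link. The closest multi-user work is that of Ren et al. [8]. Their distortion for the "(max, arg max)" problem is exactly the lost sum throughput, and they compute its rate-distortion function numerically for a given number of users.

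Explicit upper bounds on the value of a selection in terms of mutual information appear in [9], [10]. They do not use the fact that users encode separately, and we shall see that they are not tight here. Min [11] recently bounded distributed feedback by centralized feedback, and found the leading low-rate term for a binary scheduling decision. Viakhirev, Borodin and Mkrtchian [12] found the sharp bound on the expected maximum of independent variables with a given total *variance*. Their constant reappears in the low-feedback limit of our formula. We know of no earlier explicit solution at general feedback rates, even for the sum throughput of ON/OFF channels.

This paper contributes the following.

- First, we prove an explicit outer bound on the stability region. It holds for all feedback rules, all system sizes, and users with different multi-rate fading laws and different budgets.

- Second, we attain the bound within a factor $1-\epsilon$ when $1\ll\ln K\ll M$. Each user is offered $K$ random subsets of the channels and reports which one is best.

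- Third, we solve the case of identical users. With a total of $B$ nats of feedback per channel, the limiting optimal throughput $C$ per channel is given parametrically by
$$C=\frac{L(\beta)}{\beta},\qquad B=L(\beta)-\int_0^\beta \frac{L(s)}{s}\,ds,\qquad L(s)=\max_r\ \ln \mathbb E\, e^{sr\mathbf 1(X\ge r)},$$
where $X$ is a channel state and $\beta>0$.

- Last, we show that exceeding blind scheduling by a fixed margin per channel takes exponentially many users in $M$ under averaging. Optimal reports of the same length need of order $M/\ln M$ users, and we find the constant.

Section 2 gives the model and the inequality behind the outer bound. Section 3 describes the stability region, and Section 4 the policies. Section 5 treats identical users and Section 6 treats averaging. Section 7 concludes. Proofs are in the appendices.

## 2 System Model

We use the queueing and outage model of [2]. There are $N$ users and $M$ channels. In slot $t$, channel $j$ can carry $X_{ij}(t)$ packets to user $i$. The states lie in a finite set $\mathcal X$ of nonnegative integers with largest element $x_{\max}$. They are independent over $i$, $j$ and $t$, and $X_{ij}(t)$ has law $P_i$, which is not concentrated at $0$. Put $p_i(r)=\mathbb P(X_{ij}\ge r)$.

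The arrival vectors $\boldsymbol A(t)$ are i.i.d. and independent of the channels, with mean $\boldsymbol\lambda$ and finite second moments.

User $i$ has a feedback alphabet of size $K_i$, that is, a budget of $b_i=\ln K_i$ nats per slot. A slot proceeds as follows.

1. The BS selects maps $f_i:\mathcal X^M\to\{1,\dots,K_i\}$. It may use the entire past and independent randomness. Announcing the maps is free.
2. User $i$ reports $S_i=f_i(X_{i1}(t),\dots,X_{iM}(t))$.
3. The BS chooses a user $U_j$ and a rate $R_j\in\mathcal X$ for each channel $j$.

Write $y_r(x)=r\,\mathbf 1(x\ge r)$ for the number of packets delivered at rate $r$ in state $x$. The queues start empty and obey
$$Q_i(t+1)=(Q_i(t)-\mu_i(t))^++A_i(t),\qquad \mu_i(t)=\sum_{j=1}^M\mathbf 1(U_j=i)\,y_{R_j}(X_{ij}(t)).$$

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $d(\theta\|p)$ for the relative entropy of two Bernoulli laws. Their standard properties are in [13]. We repeatedly use the Gibbs (Donsker–Varadhan) inequality
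$$\mathbb E_\pi g\le D(\pi\|\nu)+\ln\mathbb E_\nu e^{g},\tag{1}$$
in which equality holds for $\pi\propto\nu e^g$.

For a law $P$ on $\mathcal X$ and $s\ge0$, define
$$L_P(s)=\max_{r\in\mathcal X}\ \ln\mathbb E_P\,e^{s y_r(X)}=\max_{r\in\mathcal X}\ \ln\bigl(1+P(X\ge r)(e^{sr}-1)\bigr),$$
and let $L_i=L_{P_i}$. This function is convex, and $0\le L_P(s)\le s x_{\max}$.

The next inequality is our main tool. In its application, $W$ is proportional to the probability that a user wins a channel, given its own report.

**Lemma 1.** *Let $X\sim P$, $R\in\mathcal X$ and $W\ge0$ have any joint law, with $W$ taking finitely many values. Let $\omega(v)$, $0<v<1$, be the nondecreasing quantile function of $W$. Then*
$$\mathbb E[W y_R(X)]\le I(X;W,R)+\int_0^1 L_P\bigl(v\,\omega(v)\bigr)\frac{dv}{v}.$$

**Proof** See Appendix F.

The lemma depends on the success events $\{X\ge r\}$ being nested. Suppose instead that the reward is $\mathbf 1(X=R)$, with $X$ uniform on $n\ge2$ points. Taking $R=X$ and $W=s$, the analogous inequality would read $s\le s-\ln n\,\ln s+O(1)$, which fails for large $s$.

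## 3 The Network Stability Region

**Definition 1.** The network is *stable* if $\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\sum_i\mathbb E\,Q_i(\tau)<\infty$. The stability region $\Lambda$ is the closure of the set of $\boldsymbol\lambda$ for which some choice of maps and schedules makes the network stable.

Let $\Gamma$ be the set of $\boldsymbol\lambda\ge0$ such that
$$\sum_{i=1}^N w_i\lambda_i\ \le\ \sum_{i=1}^N\eta_ib_i+M\int_0^1\max_{1\le i\le N}\ \eta_i\,L_i\!\left(\frac{z\,w_i}{\eta_i}\right)\frac{dz}{z}\tag{2}$$
for all $w_1,\dots,w_N\ge0$ and all $\eta_1,\dots,\eta_N>0$. This set is closed and convex. It is also bounded, since taking $w_i=1$ and $\eta_i\to0$ gives $\sum_i\lambda_i\le Mx_{\max}$.

**Theorem 1.**

*(a) For all system parameters, $\Lambda\subseteq\Gamma$.*

*(b) For $\epsilon,p_0\in(0,1)$ there is a constant $c=c(\epsilon,p_0)$ with the following property. If*
$$\text{every nonzero }p_i(r)\text{ is at least }p_0,\qquad\text{and}\qquad c\le b_i\le M/c\ \text{ for all }i,\tag{3}$$
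*then $(1-\epsilon)\Gamma\subseteq\Lambda$.*

**Proof** See Appendix A.

The constant $c$ does not depend on $N$. The alphabet $\{0,\dots,Mx_{\max}\}$ used to report the sum of the states satisfies the budget condition in (3) for all large $M$.

Some upper limit on the budgets is necessary in (b). A single user with unlimited feedback receives only $M\,\mathbb EX$ packets per slot, while $\Gamma$ approaches $[0,Mx_{\max}]$.

We do not use the formula for a fixed report in [2, Theorem 1]. That formula gives all channels to one user in each slot. This loses nothing for the average of i.i.d. channels, but our reports distinguish between channels and need a separate decision on each.

### 3.1 An example

Take the first simulation of [2]: ten users and six ON/OFF channels, each ON with probability $1/2$. Reporting the sum uses $K=7$ symbols. The largest sum throughput under this report is the mean of the maximum of ten independent Binomial$(6,\frac12)$ variables, about $4.82$.

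Now let each user report the states of two channels, which takes only four symbols. Let two channels be covered by four users each, and the other four channels by three users each. A channel that nobody reports ON goes to a user who did not report on it. The sum throughput is $6-2\cdot2^{-5}-4\cdot2^{-4}\approx5.69$.

On the other side, (2) with $w_i=1$ and $\eta_i=1/207$ evaluates to about $5.98$. No rule with seven symbols can exceed this.

## 4 Nearly throughput-optimal policies

We give two policies. The first needs to know the arrival rates, and the second needs only the queue lengths. Both start from a constructive description of $\Gamma$.

A *label* is a triple $\ell=(i,r,\theta)$ with $0<p_i(r)\le\theta\le1$. It stands for serving user $i$ at rate $r$ with success probability $\theta$. Its price is $d_\ell=d(\theta\|p_i(r))$.

A *plan* $a$ consists of finitely many labels and measurable functions $a_\ell:(0,1]\to[0,1]$ that vanish near $0$ and satisfy $\sum_\ell a_\ell\le1$. Its rates and costs are
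$$\lambda_i(a)=M\sum_{\ell=(i,r,\theta)}r\theta\int_0^1a_\ell(z)\,dz,\qquad b_i(a)=M\sum_{\ell=(i,r,\theta)}d_\ell\int_0^1a_\ell(z)\frac{dz}{z},$$
where the sums run over the labels of user $i$.

The variable $z$ will be a priority. Users claim channels without hearing each other, and a claim of priority $z$ wins with probability about $z$. Each channel won therefore costs $1/z$ claims. This is the source of the measure $dz/z$ in (2).

**Lemma 2.** *Suppose all $b_i>0$. For each $\boldsymbol u\in\Gamma$ and $\delta\in(0,1)$ there is a plan with $\lambda_i(a)\ge(1-\delta)u_i$ and $b_i(a)\le b_i/(1-\delta)$ for all $i$.*

**Proof** See Appendix G.

In the rest of this section $\delta=\epsilon/4$. Call a label *blind* if $\theta\le(1+\delta)p_i(r)$, and *active* otherwise.

For an active label $\ell=(i,r,\theta)$, put $n_\ell=\lceil b_i/d_\ell\rceil$. The *best-subset report* for $\ell$ works as follows. The BS draws $K_i$ independent, uniformly random subsets of $n_\ell$ channels. The user returns the index of the subset containing the most channels with $X_{ij}\ge r$, taking the smallest index in a tie. Call this subset $T_i$. This is Shannon's random covering code with constant-weight codewords, as used for one link in [7].

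**Lemma 3.** *There is $c=c(\epsilon,p_0)$ such that, under (3), every active label $\ell=(i,r,\theta)$ and every channel $j$ satisfy*
$$\mathbb P(j\in T_i)=\frac{n_\ell}{M}\le\frac{\delta p_0}{2},\qquad \mathbb P(j\in T_i,\ X_{ij}\ge r)\ge(1-2\delta)\,\theta\,\frac{n_\ell}{M}.$$

**Proof** See Appendix H.

From now on, $c$ denotes this constant.

### 4.1 Priority policy

Given a target $\boldsymbol u\in\Gamma$, take a plan from Lemma 2. In each slot do the following.

1. Independently for each user $i$, draw one of its active labels $\ell$ and a priority $z$, with density $(1-\delta)Ma_\ell(z)/(n_\ell z)$. The total mass is at most $(1-\delta)b_i(a)/b_i\le1$. With the remaining probability the user's map is constant and its report makes no claims.
2. Each user that drew a pair $(\ell,z)$ sends the best-subset report for $\ell$. Every channel in $T_i$ receives the claim $(\ell,z)$.
3. Independently for each channel and each blind label $\ell$, the BS adds claims $(\ell,z)$ at the points of a Poisson process of intensity $a_\ell(z)/z$. These use no feedback.
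4. On each claimed channel, use the user and rate of the claim with the largest $z$.

Priority orders of this kind also occur in auctions with short messages [14] and in the extremal construction of [12].

**Theorem 2.** *Under (3), the priority policy gives $\mathbb E\,\mu_i\ge(1-\epsilon)u_i$ for all $i$.*

**Proof** See Appendix B.

### 4.2 MaxWeight policy with best-subset reports

In each slot, with current queue lengths $\boldsymbol Q$, do the following.

1. Choose $\boldsymbol u\in\Gamma$ maximizing $\sum_iQ_iu_i$.
2. Collect reports as in steps 1 and 2 of the priority policy for $\boldsymbol u$.
3. On each channel $j$ apply the rule of [2]: choose $(i,r)$ maximizing $Q_i\,r\,\mathbb P(X_{ij}\ge r\mid f_i,S_i)$.

**Theorem 3.** *Under (3), this policy stabilizes every $\boldsymbol\lambda$ in the interior of $(1-\epsilon)\Gamma$.*

**Proof** See Appendix C.

## 5 A closed form for the sum throughput

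In this section and the next, all users have the same alphabet size $K\ge2$ and the same law $P$. We take $\mathcal X$ to be the support of $P$, with $|\mathcal X|\ge2$. Write $L=L_P$ and $p(r)=P(X\ge r)$.

The total feedback per channel is $B=N\ln K/M$. Without feedback the best throughput per channel is $g_0=\max_r rp(r)$. Let $r_0$ be the largest maximizer, and put
$$\sigma^2=g_0(r_0-g_0),\qquad h=\ln\frac1{p(x_{\max})},\qquad C(B)=\inf_{\beta>0}\frac1\beta\left(B+\int_0^\beta\frac{L(s)}s\,ds\right).$$

**Theorem 4.**

*(a) Every $\boldsymbol\lambda\in\Lambda$ satisfies $\sum_i\lambda_i\le MC(B)$. Under (3), the vector of equal rates with sum $(1-\epsilon)MC(B)$ belongs to $\Lambda$.*

*(b) On $(0,\infty)$, the function $C$ increases strictly and continuously from $g_0$ to $x_{\max}$. It is given by*
$$C(B)=\frac{L(\beta)}\beta,\qquad\text{where }\beta\text{ solves}\quad L(\beta)-\int_0^\beta\frac{L(s)}s\,ds=B.\tag{4}$$

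*(c) If $\sigma>0$, then $C(B)=g_0+\sigma\sqrt B+O(B)$ as $B\to0$. For every $P$ there is $\kappa>0$ such that $x_{\max}-C(B)\sim\kappa e^{-B/h}$ as $B\to\infty$.*

**Proof** See Appendix D.

This determines the many-user limit of the (max, arg max) problem of [8]. The upper bound in (a) depends on the budgets only through their sum. Equal budgets of about $BM/N$ satisfy (3) when $N\ge cB$ and $M$ is large. Hence the least distortion at sum rate $B$ tends to $x_{\max}-C(B)$ as $N\to\infty$.

The argument of [9], [10] gives the weaker bound $\inf_\beta(B+L(\beta))/\beta$. For small $B$ that bound overstates the gain over $g_0$ by a factor $\sqrt2$, the same factor that separates dependent from independent variables in [12]. For $B\ge h$ it equals $x_{\max}$ and so gives no information.

For fair ON/OFF channels, evaluating (4) gives $C(\ln2)\approx0.867$ with one bit per channel in total. Asking one user for the state of each channel gives $0.75$. With $k$ bits per channel the optimal loss is of order $e^{-k}$, whereas asking $k$ users loses $2^{-k-1}$.

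## 6 The cost of averaging

Call a map *symmetric* if it is invariant under permutations of the channels. Examples are the arithmetic mean, the exponential effective mean (EESM), the median and the whole histogram of the states.

**Theorem 5.** *Fix a throughput per channel $g\in(g_0,x_{\max})$.*

*(a) If only symmetric maps are used, with alphabets of any size, then stabilizing a sum rate $gM$ requires*
$$N\ge|\mathcal X|^{-1}\exp\bigl(2M(g-g_0)^2/x_{\max}^2\bigr).$$

*(b) Let $M,K\to\infty$ with $\ln K=o(M)$. With unrestricted maps, the least $N$ for which $\Lambda$ contains a vector of sum $gM$ is*
$$(1+o(1))\,C^{-1}(g)\,\frac M{\ln K}.$$

**Proof** See Appendix E.

Reporting the exact states of a few channels already achieves the order $M/\ln K$. Part (b) identifies the best possible constant.

## 7 Conclusions

We have optimized the report in the downlink model of [2]. The region $\Gamma$ bounds every feedback rule, and best-subset reports with MaxWeight scheduling attain it asymptotically when $1\ll\ln K\ll M$. For small fixed alphabets, such as one bit per user, the outer bound remains valid but we have not found the exact region. Channel states that are correlated across frequency are a second open case.

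## Appendix A

**Proof of Theorem 1:**

*Necessity.* Fix $\boldsymbol w$ and $\boldsymbol\eta$, and put $\psi_i(z)=\eta_iL_i(zw_i/\eta_i)$. Consider one slot, and condition on the past and on the selected maps. The reports $S_1,\dots,S_N$ are then independent.

Fix a channel $j$. Give each possible report $s$ of user $i$ the score
$$w_i\max_r\ r\,\mathbb P(X_{ij}\ge r\mid S_i=s),$$
and let $r_i(s)$ be a maximizing rate. No decision rule has a larger expected weighted service on channel $j$ than serving a user of highest score at rate $r_i(S_i)$.

To break ties, list all pairs $(i,s)$ in nondecreasing order of score, and let $k(i,s)$ be the position in the list. Put $G_i=k(i,S_i)+\xi_i$, where the $\xi_i$ are independent and uniform on $(0,1)$. Serve $U=\arg\max_iG_i$. Let $F_i$ be the continuous distribution function of $G_i$, and set
$$V_i=F_i(G_i),\qquad W_i=\prod_{m\ne i}F_m(G_i),\qquad Z=\prod_mF_m\Bigl(\max_iG_i\Bigr).$$
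Here $W_i$ is the interim winning probability of auction theory [15]. These variables have the following properties.

- $V_i$ and $Z$ are uniform on $(0,1)$, and $Z=V_iW_i$ on the event $\{U=i\}$.
- $W_i$ is the probability of $\{U=i\}$ given $G_i$ and the states of user $i$.
- $W_i$ is a function of $S_i$, because for $m\ne i$ the function $F_m$ is constant on each interval $(k(i,s),k(i,s)+1)$.
- $W_i=\omega_i(V_i)$ almost surely, where $\omega_i(v)=\prod_{m\ne i}F_m(F_i^{-1}(v))$ is nondecreasing. Thus $\omega_i$ is the quantile function of $W_i$.

Apply Lemma 1 with $X=X_{ij}$, $R=r_i(S_i)$ and $W=w_iW_i/\eta_i$, and multiply by $\eta_i$. Since $W$ and $R$ are functions of $S_i$,
$$w_i\,\mathbb E\bigl[\mathbf 1(U=i)\,y_{r_i(S_i)}(X_{ij})\bigr]\le\eta_iI(X_{ij};S_i)+\mathbb E\,\frac{\psi_i(V_iW_i)}{V_i}.$$
Because $\psi_i(0)=0$, the first two properties show that the last term equals $\mathbb E[\mathbf 1(U=i)\psi_i(Z)/Z]$. Summing over $i$, the expected weighted service on channel $j$ is at most
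$$\sum_i\eta_iI(X_{ij};S_i)+\int_0^1\max_i\psi_i(z)\frac{dz}z.$$

The states of a user are independent, so $\sum_jI(X_{ij};S_i)\le H(S_i)\le b_i$. Summing over $j$ shows that in every slot $\sum_iw_i\mathbb E\mu_i(t)$ is at most the right side of (2).

Suppose $\boldsymbol\lambda$ violates (2) by $\gamma>0$. Since $Q_i(t+1)\ge Q_i(t)-\mu_i(t)+A_i(t)$, we get $\sum_iw_i\mathbb EQ_i(t)\ge\gamma t$, and the network is unstable. As $\Gamma$ is closed, $\Lambda\subseteq\Gamma$.

*Sufficiency.* Giving the channels to a uniformly random user, at a fixed positive rate that this user can sometimes support, stabilizes all sufficiently small arrival rates. By (a), $\Gamma$ therefore has nonempty interior. Being closed and convex, it is the closure of its interior. Theorem 3 now gives $(1-\epsilon)\Gamma\subseteq\Lambda$. ∎

## Appendix B

**Proof of Theorem 2:**

Fix a channel $j$. Let $q_m(z)$ be the probability that the report of user $m$ claims $j$ with priority above $z$. By Lemma 3,
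$$q_m(z)=(1-\delta)\sum_{\ell}\int_z^1a_\ell(v)\frac{dv}v,\qquad q_m(z)\le\delta p_0\le\delta,$$
where the sum runs over the active labels of user $m$. The inequality $1-q\ge e^{-q/(1-q)}$ then gives $1-q_m(z)\ge e^{-q_m(z)/(1-\delta)}$.

Let $E_i(z)$ be the event that $j$ receives no claim above $z$ from the blind processes or from the reports of users other than $i$. It is independent of the states, label, priority and subsets of user $i$. By independence,
$$\mathbb P(E_i(z))\ge\exp\Bigl(-\int_z^1\sum_{\text{all }\ell}a_\ell(v)\frac{dv}v\Bigr)\ge z.$$

Consider an active label $\ell=(i,r,\theta)$. Its claim at priority $z$ wins on $E_i(z)$, since ties have probability zero. By Lemma 3, its mean service on channel $j$ is at least
$$r\int_0^1\frac{(1-\delta)Ma_\ell(z)}{n_\ell z}\cdot(1-2\delta)\theta\frac{n_\ell}M\cdot z\,dz\ \ge\ (1-3\delta)\,r\theta\int_0^1a_\ell(z)\,dz.$$

Now consider a blind label $\ell=(i,r,\theta)$. Its claim at priority $z$ wins and succeeds if $E_i(z)$ occurs, $X_{ij}\ge r$, and the report of user $i$ does not claim $j$. The last two events have joint probability at least
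$$p_i(r)-\delta p_0\ge(1-\delta)p_i(r)\ge(1-2\delta)\theta.$$
Given a point at $z$, the other points of a Poisson process have their original law (the Mecke formula). So the mean service of $\ell$ on channel $j$ is at least
$$r\int_0^1\frac{a_\ell(z)}z\,(1-2\delta)\theta\,z\,dz=(1-2\delta)\,r\theta\int_0^1a_\ell(z)\,dz.$$

Summing over labels and channels gives $\mathbb E\mu_i\ge(1-3\delta)\lambda_i(a)\ge(1-4\delta)u_i$. ∎

## Appendix C

**Proof of Theorem 3:**

Choose $\gamma>0$ with $\boldsymbol\lambda+\gamma\mathbf 1\in(1-\epsilon)\Gamma$. Given the maps and the reports, step 3 maximizes the conditional mean of $\sum_iQ_i\mu_i$. It therefore does at least as well as steps 3 and 4 of the priority policy. By Theorem 2,
$$\sum_iQ_i\,\mathbb E[\mu_i\mid\boldsymbol Q]\ge(1-\epsilon)\max_{\boldsymbol u\in\Gamma}\sum_iQ_iu_i\ge\sum_iQ_i(\lambda_i+\gamma).$$
Squaring the queue recursion, as in [2, Lemma 1], gives
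$$\mathbb E\Bigl[\sum_iQ_i(t+1)^2-\sum_iQ_i(t)^2\Bigm|\boldsymbol Q(t)\Bigr]\le B_0-2\gamma\sum_iQ_i(t),$$
where $B_0=\sum_i\mathbb EA_i^2+M^2x_{\max}^2$. Take expectations and sum over slots. This yields $\frac1t\sum_{\tau<t}\sum_i\mathbb EQ_i(\tau)\le B_0/(2\gamma)$. ∎

## Appendix D

**Proof of Theorem 4:**

Put $F(\beta)=\int_0^\beta L(s)\,ds/s$ and $b=\ln K$.

(a) Taking $w_i=1$ and $\eta_i=1/\beta$ in (2) gives $\sum_i\lambda_i\le M(B+F(\beta))/\beta$. This proves the upper bound.

For arbitrary $\boldsymbol w$ and $\boldsymbol\eta$, bound the maximum in (2) below by the average. The right side of (2) is then at least
$$\sum_i\eta_i\Bigl(b+\frac MNF(w_i/\eta_i)\Bigr)=\frac MN\sum_i\eta_i\bigl(B+F(w_i/\eta_i)\bigr)\ge\frac MN\,C(B)\sum_iw_i.$$
Hence $\frac MNC(B)\mathbf 1\in\Gamma$, and Theorem 1(b) applies.

(b) The variable $y_r(X)$ has mean $rp(r)$ and variance $rp(r)(r-rp(r))$. So, as $\beta\to0$,
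$$L(\beta)=g_0\beta+\tfrac12\sigma^2\beta^2+O(\beta^3),\qquad L(\beta)-F(\beta)=\tfrac14\sigma^2\beta^2+O(\beta^3).\tag{5}$$
For large $\beta$ the maximizing rate in $L$ is $x_{\max}$. So, for some constant $\kappa_1$, as $\beta\to\infty$,
$$L(\beta)=\beta x_{\max}-h+O(e^{-\beta}),\qquad L(\beta)-F(\beta)=h\ln\beta+\kappa_1+o(1).\tag{6}$$

The function $L(\beta)-F(\beta)=\int_0^\beta(L'(s)-L(s)/s)\,ds$ is continuous, and it is nondecreasing because $L$ is convex. By (5) and (6) it runs from $0$ to $\infty$. The derivative of $(B+F(\beta))/\beta$ is $(L(\beta)-F(\beta)-B)/\beta^2$. The infimum is therefore attained where $L-F=B$, which proves (4).

As an infimum of increasing affine functions, $C$ is concave and nondecreasing, and hence continuous on $(0,\infty)$. Its limit at $0$ is $\inf_\beta F(\beta)/\beta=g_0$. By (4) and (6) it tends to $x_{\max}$. It never reaches this value, since $L(\beta)<\beta x_{\max}$. Concavity then makes it strictly increasing.

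(c) Eliminate $\beta$ from (4), using (5) for small $B$ and (6) for large $B$. ∎

## Appendix E

**Proof of Theorem 5:**

(a) Condition on the past and on the maps. Let $Y_{ir}=\sum_jy_r(X_{ij})$. By symmetry, $\mathbb E[y_r(X_{ij})\mid S_i]=\mathbb E[Y_{ir}\mid S_i]/M$ for every $j$. The mean total service in the slot is therefore at most
$$\mathbb E\max_{i,r}\mathbb E[Y_{ir}\mid S_1,\dots,S_N]\le\mathbb E\max_{i,r}Y_{ir}.$$
Hoeffding's lemma gives $\ln\mathbb Ee^{sY_{ir}}\le sMg_0+s^2Mx_{\max}^2/8$ for $s>0$. Bound the exponential of the maximum by the sum of the exponentials, and optimize over $s$. This gives
$$\mathbb E\max_{i,r}Y_{ir}\le Mg_0+x_{\max}\sqrt{\tfrac12M\ln(N|\mathcal X|)}.$$
As in Appendix A, stability requires the right side to be at least $gM$. Rearranging proves the claim.

(b) Theorem 4(a) forces $C(N\ln K/M)\ge g$, that is, $N\ge C^{-1}(g)M/\ln K$.

Conversely, fix $B'>C^{-1}(g)$ and choose $\epsilon>0$ with $(1-\epsilon)C(B')\ge g$. Condition (3) holds eventually, with $p_0=p(x_{\max})$. By Theorem 4(a), $N=\lceil B'M/\ln K\rceil$ users then suffice. ∎

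## Appendix F

**Proof of Lemma 1:**

We first pass to an extremal joint law, then show that its posteriors are ordered, and finally integrate along that order. We may assume $P(X>0)>0$. All laws below are on the support of $P$, while rates range over $\mathcal X$.

*Step 1: a dual bound.* For a strictly positive law $\nu$, define
$$\zeta(w)=\max_r\ \mathbb E_\nu e^{wy_r(X)},\qquad\Psi(\nu)=\mathbb E\ln\zeta(W)+D(P\|\nu).$$
Let $\pi$ be the conditional law of $X$ given $(W,R)$. Then $\mathbb E\,D(\pi\|\nu)=I(X;W,R)+D(P\|\nu)$. Applying (1) conditionally on $(W,R)$ gives
$$\mathbb E[Wy_R(X)]-I(X;W,R)\le\Psi(\nu).\tag{7}$$

*Step 2: an extremal law.* The function $\Psi$ is continuous and at least $D(P\|\nu)$, which tends to infinity at the boundary of the simplex. Hence $\Psi$ has a strictly positive minimizer $\nu$.

In coordinates $\nu\propto e^\phi$,
$$\Psi=\sum_w\mathbb P(W=w)\max_r\ \ln\sum_xe^{\phi(x)+wy_r(x)}-\sum_xP(x)\phi(x)-H(P).$$
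This is a convex function of the unconstrained vector $\phi$, so its subdifferential at the minimizer contains $0$. The subdifferential of a maximum of finitely many smooth convex functions is the convex hull of the active gradients. Consequently
$$P=\sum_{w,r}\mathbb P(W=w)\,\rho(r\mid w)\,\pi_{w,r},\qquad\pi_{w,r}(x)=\frac{\nu(x)e^{wy_r(x)}}{\zeta(w)},$$
where $\rho(\cdot\mid w)$ is a law on the rates attaining $\zeta(w)$. For $w=0$ all $\pi_{0,r}$ equal $\nu$, so we may put $\rho(\cdot\mid0)$ on the smallest rate.

Form a new triple by drawing $W$ as before, then $R\sim\rho(\cdot\mid W)$, and then $X\sim\pi_{W,R}$. The laws of $X$ and of $W$ are unchanged. By the equality case of (1), the new triple attains equality in (7). It therefore suffices to prove the lemma for the new triple.

*Step 3: the posteriors are ordered.* For $w>0$, a rate attains $\zeta(w)$ exactly when it maximizes $\nu(X\ge r)(e^{wr}-1)$, and this maximum is positive. For $r>r'>0$, the ratio $(e^{wr}-1)/(e^{wr'}-1)$ increases strictly in $w$, because $x/(1-e^{-x})$ increases strictly in $x$. Hence, if $w<w'$, every rate used at $w$ is at most every rate used at $w'$.

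Arrange the pairs $(w,r)$ along $(0,1)$ in increasing lexicographic order, giving each an interval whose length is its probability. This defines step functions $\omega(v)$, $r(v)$ and $\pi_v$. Here $\omega$ is the quantile function of $W$, and both $r(v)$ and $\zeta(\omega(v))$ are nondecreasing.

For $u\ge v$, the function $y_{r(u)}$ vanishes below $r(v)$. Therefore
$$\pi_u\bigl(X<r(v)\bigr)=\frac{\nu(X<r(v))}{\zeta(\omega(u))}\le\frac{\nu(X<r(v))}{\zeta(\omega(v))}=\pi_v\bigl(X<r(v)\bigr).\tag{8}$$

*Step 4: integration.* Define the laws
$$\bar\pi_v=\frac1v\int_0^v\pi_u\,du,\qquad\tilde\pi_v=v\,\pi_v+\int_v^1\pi_u\,du.$$
Note that $\bar\pi_1=P$. Away from finitely many points, the continuous function $vH(\bar\pi_v)$ has derivative
$$-\sum_x\pi_v(x)\ln\bar\pi_v(x)=H(\pi_v)+D(\pi_v\|\bar\pi_v).$$
Integrating over $(0,1)$ gives
$$I(X;W,R)=H(P)-\int_0^1H(\pi_v)\,dv=\int_0^1D(\pi_v\|\bar\pi_v)\,dv.\tag{9}$$

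Since $P=v\bar\pi_v+\int_v^1\pi_u\,du$, joint convexity of relative entropy gives
$$D(\tilde\pi_v\|P)\le v\,D(\pi_v\|\bar\pi_v).$$
By (8), $\tilde\pi_v(X\ge r(v))\ge\pi_v(X\ge r(v))$. Combining these two facts with (1),
$$v\omega(v)\,\mathbb E_{\pi_v}y_{r(v)}\ \le\ v\omega(v)\,\mathbb E_{\tilde\pi_v}y_{r(v)}\ \le\ v\,D(\pi_v\|\bar\pi_v)+L_P\bigl(v\omega(v)\bigr).$$
Divide by $v$, integrate over $(0,1)$, and use (9). ∎

## Appendix G

**Proof of Lemma 2:**

Let $\mathcal A\subset\mathbb R^{2N}$ be the set of pairs $(\boldsymbol u',\boldsymbol b')$ with $\boldsymbol u'\le\boldsymbol\lambda(a)$ and $\boldsymbol b'\ge\boldsymbol b(a)$ for some plan $a$. Mixtures of plans are plans, so $\mathcal A$ is convex. It suffices to show that $(\boldsymbol u,\boldsymbol b)$ lies in its closure.

Suppose it does not. Strict separation gives vectors $\boldsymbol w,\boldsymbol\eta$ with
$$\boldsymbol w\cdot\boldsymbol u-\boldsymbol\eta\cdot\boldsymbol b>\sup_{\mathcal A}\ (\boldsymbol w\cdot\boldsymbol u'-\boldsymbol\eta\cdot\boldsymbol b').\tag{10}$$
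Finiteness of the supremum forces $\boldsymbol w,\boldsymbol\eta\ge0$. Since $\boldsymbol b'\ge0$ on $\mathcal A$, a small increase of $\boldsymbol\eta$ preserves (10). So we may assume that all $\eta_i>0$.

For any plan,
$$\boldsymbol w\cdot\boldsymbol\lambda(a)-\boldsymbol\eta\cdot\boldsymbol b(a)=M\int_0^1\sum_\ell a_\ell(z)g_\ell(z)\,dz,\qquad g_{(i,r,\theta)}(z)=w_ir\theta-\frac{\eta_i}z\,d(\theta\|p_i(r)).$$
By (1), for $s\ge0$ we have $\max_{p\le\theta\le1}(s\theta-d(\theta\|p))=\ln(1+p(e^s-1))$. Thus
$$\sup_\ell g_\ell(z)=\frac1z\max_i\ \eta_iL_i(zw_i/\eta_i).$$

Take increasing finite sets of labels with dense union. Let each contain a label with $\theta=p_i(r)$, for which $g_\ell\ge0$. The $k$-th plan puts weight one, at each $z\ge1/k$, on a best label of the $k$-th set. By monotone convergence, the supremum in (10) is at least
$$M\int_0^1\max_i\eta_iL_i(zw_i/\eta_i)\,\frac{dz}z.$$
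So $\boldsymbol u$ violates (2), a contradiction. ∎

## Appendix H

**Proof of Lemma 3:**

Write $p=p_i(r)$, $b=b_i$, $n=n_\ell$ and $d_0=2\delta^2p_0^2$. By Pinsker's inequality, an active label has $d_0\le d_\ell\le\ln(1/p_0)$. Condition (3) implies $M\ge c^2$, and so
$$\frac c{\ln(1/p_0)}\le n\le\frac b{d_0}+1,\qquad\frac nM\le\frac1{cd_0}+\frac1{c^2}.$$
Every requirement on $c$ below depends only on $\delta$ and $p_0$. We first take $c$ so large that $n/M\le\delta p_0/2$.

Call channel $j$ *good* if $X_{ij}\ge r$. The joint law of the states and of $T_i$ is invariant under permutations of the channels. Hence $\mathbb P(j\in T_i)=n/M$. It remains to show that the mean number of good channels in $T_i$ is at least $(1-2\delta)n\theta$.

By Chebyshev's inequality, there are at least $(1-\delta/2)pM$ good channels, except with probability at most $4/(\delta^2p_0c^2)$. For large $c$ this is at most $\delta/4$. Condition on states with this many good channels.

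Draw a subset one element at a time. Whatever the earlier draws, the next one is good with probability at least
$$(1-\delta/2)p-n/M\ge p':=(1-\delta)p.$$
So the numbers of good channels in the $K_i$ subsets are independent, and each stochastically dominates Binomial$(n,p')$.

Let $\theta'=(1-\delta)\theta$ and $k=\lfloor n\theta'\rfloor$. Since $\theta'-p'\ge(1-\delta)\delta p_0$, for large $c$ we have $p'\le k/n\le\theta'$ and $k\ge(1-\frac32\delta)n\theta$. Monotonicity and joint convexity of relative entropy give
$$d(k/n\|p')\le d(\theta'\|p')\le(1-\delta)d_\ell.$$
Also $nd_\ell\le b+\ln(1/p_0)$. The standard lower bound on the probability of a type class [13, Ch. 11] now yields
$$\mathbb P\bigl(\mathrm{Binomial}(n,p')\ge k\bigr)\ge\frac{e^{-nd(k/n\|p')}}{n+1}\ge\frac{p_0\,e^{-(1-\delta)b}}{b/d_0+2}.$$

There are $e^b$ subsets. The probability that all of them have fewer than $k$ good channels is therefore at most
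$$\exp\left(-\frac{p_0\,e^{\delta b}}{b/d_0+2}\right).$$
For large $c$, this is at most $\delta/4$ for all $b\ge c$. Hence the mean number of good channels in $T_i$ is at least $(1-\delta/2)k\ge(1-2\delta)n\theta$. ∎

## References

[1] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[2] S. Mondal and V. Sharma, "Scheduling under fading and partial channel information," arXiv:1210.7837, 2012.

[3] J. Chen, R. A. Berry and M. L. Honig, "Limited feedback schemes for downlink OFDMA based on sub-channel groups," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[4] S.-H. Hur and B. D. Rao, "Sum rate analysis of a reduced feedback OFDMA system employing joint scheduling and diversity," arXiv:1106.0541, 2011.

[5] H. Ganapathy, S. Banerjee, N. B. Dimitrov and C. Caramanis, "Feedback allocation for OFDMA systems with slow frequency-domain scheduling," *IEEE Trans. Signal Process.*, 2012; arXiv:1210.7539.

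[6] M. Ouyang and L. Ying, "Approaching throughput optimality with limited feedback in multichannel wireless downlink networks," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[7] M. Agarwal, D. Guo and M. L. Honig, "Limited-rate channel state feedback for multicarrier block fading channels," arXiv:0901.0163, 2009.

[8] J. Ren, B. D. Boyle, G. Ku, S. Weber and J. M. Walsh, "Overhead performance tradeoffs—a resource allocation perspective," arXiv:1408.3661, 2014.

[9] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," arXiv:1511.05219, 2015.

[10] J. Jiao, Y. Han and T. Weissman, "Dependence measures bounding the exploration bias for general measurements," arXiv:1612.05845, 2016.

[11] S. Min, "On the scheduling value of semantic CSI," arXiv:2612.12711, 2026.

[12] I. Viakhirev, K. Borodin and G. Mkrtchian, "Sharp bounds on the winner's bias under independent and nonnegatively correlated noise," arXiv:2610.31948, 2026.

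[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[14] L. Blumrosen, N. Nisan and I. Segal, "Auctions with severely bounded communication," *J. Artif. Intell. Res.*, vol. 28, 2007.

[15] K. C. Border, "Implementation of reduced form auctions: a geometric approach," *Econometrica*, vol. 59, 1991.
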